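# Distilling Graph Algorithms from Black-Box Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When a large model solves a graph problem, one would like to extract a small graph neural network that runs the underlying algorithm. Le and Weber (2026) gave a guarantee for this task under a linear representation hypothesis (LRH), in time exponential in the number of vertices, and asked whether equivariance can remove that dependence. We show that for equivariant local algorithms, both the exponential dependence and the LRH can be removed. It suffices to query the source model on graphs that the distiller constructs.

Our main theorem concerns label-setting dynamic programs, which include reachability, shortest and bottleneck paths, threshold cascades and greedy independent set. Every such program can be distilled under any input distribution, in time polynomial in the graph size and the rule size. Its values, their order and its transition rule are all unknown to the distiller. For arbitrary finite-state message passing, we give a distiller that is polynomial in the graph size and singly exponential in the number of rounds. If one-way functions exist, the dependence on rounds cannot be made polynomial in general, and the main theorem fails for a source that is correct only up to the size of the test graphs.

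## 1 Introduction

Graph neural networks (GNNs) are suited to algorithmic tasks because their layers resemble the steps of a dynamic program (Xu et al., 2020). Large models without this structure can also learn such tasks, but they are expensive to run and hard to inspect. Distillation (Hinton et al., 2015) offers a way to recover the structure after training.

The guarantees of Boix-Adserà (2024) and Le and Weber (2026) for extracting such structure assume that the source exposes pieces of the computation as linear features. We use a different resource. A local graph algorithm applies the same rule wherever a vertex appears. A distiller can therefore assemble parts of different inputs into a new graph, and make the source carry out an experiment on states that it never reveals. We show that these experiments suffice for efficient distillation.

### 1.1 Contributions

Our main concept class is given by Algorithm 1, which has the form of Dijkstra's algorithm with an unknown rule $g$. The only structural requirement is that a value fixed later cannot disturb a value fixed earlier (Definition 3.2).

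**Algorithm 1: Label-setting algorithm with rule $g$**

*Input:* a graph with vertex features $x_u$, edge features $e_{uu'}$ and a root $v$.

1. Mark every vertex as unset.
2. While some vertex is unset:
   - Give each unset vertex $u$ the tentative value $g(x_u,A_u)$, where $A_u$ is the multiset of pairs $(z_{u'},e_{uu'})$ over its set neighbors $u'$.
   - Choose an unset vertex $u$ of least tentative value, and set $z_u$ to that value.
3. Return the bit $\mathrm{out}(z_v)$.

We study the following question.

> Given only the output bit of a model that computes a local graph algorithm, can we construct a small GNN for that algorithm in time polynomial in the number of vertices?

Below, $n$ bounds the number of vertices, $\Delta$ bounds the degree, and $d$ is the number of feature bits. The size $w$ of a rule bounds its number of states, its number of aggregate values and the sizes of its decision trees.

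1. **Label-setting algorithms can be distilled in time $\mathrm{poly}(n,w,d)$** (Theorem 4.3). Information may travel any distance, and the inputs may be dense undirected graphs. If the rule has $q$ values, the student has at most $q+1$ states per vertex.
2. **Every $l$-round equivariant local-iteration algorithm can be distilled in time $\mathrm{poly}(n,d,(w\Delta)^l)$** (Theorem 4.2). The source need only be correct on trees with at most $2\Delta^l$ vertices. This answers the equivariant case of the question of Le and Weber.
3. **Both results have cryptographic limits** (Theorem 4.4). General local-iteration algorithms cannot be distilled with polynomial dependence on $l$. Label-setting algorithms cannot be efficiently distilled from a source that is correct only up to $n$ vertices. These statements hold even when the source's weights are available.

### 1.2 Related work

**Distillation.** Boix-Adserà (2024) introduced PAC-distillation and used the LRH to extract decision trees. The closest work to ours is that of Le and Weber (2026). For one-bit local-iteration algorithms whose rule is a tree of size $s$ and depth $r$, they state a running time polynomial in $s^n$ and $2^{nrl}$ under a form of the LRH. Weiss et al. (2018) use queries to extract word automata from recurrent networks.

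**Neural combinatorial optimization.** Wittig et al. (2026) give conditions under which trained GNNs extrapolate to larger graphs. Fetrat Qharabagh et al. (2026) prove exact execution when the local instructions are supplied as training data. Numeroso (2026) reads exact min-plus programs from the weights of nonnegative min-aggregation networks. That result allows real costs, whereas ours require finitely many values. Ours place no restriction on the source architecture and allow nonmonotone rules.

**Learning with queries.** Identifying states by experiments goes back to Angluin (1987) for words and Sakakibara (1990) for trees. Multiplicity automata were learned by Beimel et al. (2000), who also applied them to decision trees, and by Habrard and Oncina (2006) and Marušić and Worrell (2015). We use these learners as subroutines. Nesting a transition learner inside a state learner follows Argyros and D'Antoni (2018). Labai and Makowsky (2016) learn certain partition functions from graph queries, and Angluin et al. (2009) learn circuits when internal wires can be overwritten.

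In our setting no state can be overwritten, every edge carries information both ways, and the inputs have cycles. To handle this we borrow the covering argument of Angluin (1980), and the device of conditioning on a whole history at a cut (Hennie, 1965; Kanoria and Montanari, 2011). One step of Lemma B.5 is an unfounded-set argument in the sense of Van Gelder et al. (1991).

## 2 Preliminaries

Graphs are finite, simple and undirected. Vertices and edges carry features $x_v,e_{uv}\in\{0,1\}^d$, where $d\ge1$. For $2\le\Delta\le n$, let $\mathcal G_{n,\Delta}$ be the set of rooted graphs with at most $n$ vertices and maximum degree at most $\Delta$. Decision trees query feature bits and may have leaves in any finite set.

**PAC-distillation with queries.** Let $F$ be a Boolean function on rooted graphs, and let $\nu$ be a source model that agrees with $F$ on a specified set of graphs. The distiller knows bounds on the size parameters, draws samples from an unknown distribution $\mathcal D$, and evaluates $\nu$ at unit cost. It *$(\epsilon,\delta)$-distills* if, with probability at least $1-\delta$, its student $\widehat F$ satisfies
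$$\Pr_{(G,v)\sim\mathcal D}\big[\widehat F(G,v)\ne F(G,v)\big]\le\epsilon .$$

Our algorithms keep a current student and revise it when given an input on which it errs. We use the following standard conversion (Angluin, 1988).

**Lemma 2.1.** *Suppose that $F$ can be evaluated on samples and that at most $B$ revisions can occur. Test each student on $\lceil\epsilon^{-1}\ln((B+1)/\delta)\rceil$ fresh samples. Revise it if it makes an error, and return it otherwise. This procedure $(\epsilon,\delta)$-distills.*

*Proof.* At most $B+1$ students are tested. One with error above $\epsilon$ passes with probability at most $\delta/(B+1)$. ∎

**Multiplicity automata.** Consider terms over a finite alphabet $\Sigma$ of symbols of arity at most two. A multiplicity automaton of dimension $k$ assigns a multilinear map $(\mathbb F_2^k)^a\to\mathbb F_2^k$ to each symbol of arity $a$. It evaluates a term from the leaves upward and applies a linear functional to the result.

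A *context* is a term with one hole. The *Hankel matrix* of an $\mathbb F_2$-valued function $f$ on terms has entries $f(c[t])$, indexed by terms $t$ and contexts $c$. Strings are the special case of unary symbols applied to one constant.

**Theorem 2.2** (Habrard and Oncina, 2006; Marušić and Worrell, 2015). *There is an algorithm that exactly learns any $f$ of Hankel rank at most $\rho$ from evaluation queries and counterexamples to its hypotheses. Every hypothesis is a multiplicity automaton of dimension at most $\rho$, and at most $\rho+1$ counterexamples are used. The running time is polynomial in $\rho$, $|\Sigma|$ and the size of the largest counterexample.*

## 3 Black-box distillation framework

**Definition 3.1 (Equivariant local-iteration algorithm).** Such an algorithm has a state set $Q$ and a commutative monoid $(M,\oplus)$. It computes
$$h_{v,0}=\mathrm{init}(x_v),\qquad h_{v,t}=\mathrm{upd}\Big(h_{v,t-1},\ \bigoplus_{u\in\mathcal N(v)}\mathrm{msg}(h_{u,t-1},h_{v,t-1},e_{uv}),\ x_v\Big)$$
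for $1\le t\le l$, and returns $\mathrm{out}(h_{v,l})\in\{0,1\}$ at the root. It has *size at most $w$* if $|Q|,|M|\le w$ and each of $\mathrm{init},\mathrm{msg},\mathrm{upd}$ is a decision tree with at most $w$ leaves once its arguments in $Q$ and $M$ are fixed.

For the second class, let $Z$ be a totally ordered set of $q$ *values*. A *star* is a pair $\omega=(x,A)$, where $x\in\{0,1\}^d$ and $A$ is a finite multiset of *arguments* $(y,e)\in Z\times\{0,1\}^d$. We write $\omega+(y,e)$ for the star with one more argument.

**Definition 3.2 (Label-setting rule).** A map $g$ from stars to $Z$ is *label-setting* if
$$g(\omega+(y,e))\ne g(\omega)\quad\Longrightarrow\quad y<g(\omega)\ \text{ and }\ y\le g(\omega+(y,e)).\tag{1}$$
With a map $\mathrm{out}:Z\to\{0,1\}$, it defines a function $F$ through Algorithm 1. The result does not depend on how ties are broken (Lemma B.1).

The rule has *size at most $w$* if $q\le w$ and, for every $z\in Z$,
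$$g(x,A)=z\quad\Longleftrightarrow\quad \mathrm{test}_z\Big(\bigoplus_{(y,e)\in A}\mathrm{msg}_z(y,e),\ x\Big)=1.\tag{2}$$
Here $\oplus$ is the operation of a commutative monoid with at most $w$ elements. Each $\mathrm{msg}_z(y,\cdot)$ and each Boolean function $\mathrm{test}_z(a,\cdot)$ is a decision tree with at most $w$ leaves.

A rule that aggregates messages and then applies an update is a special case of (2). Condition (1) is related to Knuth's (1977) superiority condition, but does not require monotonicity.

### 3.1 Concepts, sources and students

**On the concept classes.** The following rules are label-setting. Their sources, usable edges, lengths, thresholds and priorities may all be unknown decision trees of the features.

- *Reachability and threshold cascades.* Order the values as $\text{active}<\text{inactive}$. A vertex is active if it is a source or has enough active neighbors.
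- *Shortest paths.* Take $Z=\{0,\dots,L\}$ and nonnegative integer lengths. Let $g$ be $0$ at a source, and otherwise the minimum of $L$ and all sums $y+\mathrm{len}(e)$. Unit lengths and $L=l+1$ give $l$-step reachability, the motivating example of Le and Weber.
- *Bottleneck paths.* Replace $y+\mathrm{len}(e)$ by $\max(y,\mathrm{len}(e))$.
- *Greedy independent set.* A value is a priority together with a decision, ordered by priority first. A vertex joins unless a neighbor of smaller priority has joined.

**On the source.** We assume only that $\nu$ is correct on the graphs specified in each theorem. A source with a fixed input size can be queried on smaller graphs by adding isolated vertices.

**On the students.** Our students are permutation-equivariant message-passing networks. Their local operations are Boolean circuits, which can be implemented by ReLU networks of polynomially related size.

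## 4 Efficient distillation

### 4.1 Local-iteration algorithms have low rank on trees

A local-iteration algorithm does not evaluate a tree from the leaves upward, since each subtree reacts to what it receives from above. A subtree can have doubly exponentially many behaviors in $l$. These behaviors nevertheless span a space of singly exponential dimension.

**Lemma 4.1.** *Let $F$ be computed by an $l$-round local-iteration algorithm of size at most $w$. Encode rooted trees with at most $\Delta$ children per vertex as in Appendix A. Then $F$, extended by zero to other terms, has Hankel rank at most $(\Delta+2d+2)\,w^{4(l+1)}$.*

**Theorem 4.2.** *Let $F$ be as in Lemma 4.1, and let $\nu$ agree with $F$ on all rooted trees with at most $2\Delta^l$ vertices. There is an algorithm that, for every such $F,\nu$ and every distribution on $\mathcal G_{n,\Delta}$, $(\epsilon,\delta)$-distills in time*
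$$\mathrm{poly}\big(n,\ d,\ (w\Delta)^l,\ 1/\epsilon,\ \log(1/\delta)\big).$$
*The student has $l$ layers and description length $\mathrm{poly}(d,\Delta,w^l)$.*

Both proofs are in Appendix A. The student is accurate on the test distribution even if the source fails on large graphs or on graphs with cycles.

**Improvement over Le and Weber (2026).** Consider one-bit states and a shared multiset rule given by a tree of depth $r$. Our queries have degree at most $\Delta+1$, so two bounded counters represent the multiset. We may then take $w=\max(2^r,(\Delta+2)^2)$. The running time is polynomial in $n$ and $(2^r\Delta)^l$, in place of $s^n$ and $2^{nrl}$, and no LRH is needed. When $2\Delta^l\le n$, their assumption that the source is correct on $n$-vertex graphs is enough.

Their general setting also allows rules that read the whole adjacency matrix, which ours does not. Their student's rule is a decision tree, whereas ours is an automaton.

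### 4.2 Distillation of label-setting algorithms

Theorem 4.2 is too slow when information crosses the whole graph. Our main theorem has no such limitation.

**Theorem 4.3.** *Let $F$ be computed by a label-setting rule with $q$ values and size at most $w$. Let $\nu$ agree with $F$ on all rooted graphs with at most*
$$N=2q(n+\Delta q+1)$$
*vertices. There is an algorithm that, for every such $F,\nu$ and every distribution on $\mathcal G_{n,\Delta}$, $(\epsilon,\delta)$-distills in time*
$$\mathrm{poly}\big(n,\ w,\ d,\ 1/\epsilon,\ \log(1/\delta)\big).$$
*The student has at most $q+1$ states per vertex, at most $qn$ rounds, and a local rule of description length $\mathrm{poly}(w,\Delta,d)$. On any sequence of counterexamples, it is revised at most $O(\Delta d\,w^6)$ times.*

**Efficiency.** Taking $\Delta=n$ covers all $n$-vertex graphs. For fixed degree, the number of samples and the size of the learned rule are independent of $n$. For fixed $q$, all queries have $O(n)$ vertices. If counterexamples are supplied for as long as they exist, the final student is exact on $\mathcal G_{n,\Delta}$. The running time depends on the number of values, so for shortest paths it is polynomial when lengths are polynomially bounded.

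We now describe the algorithm. The proof is in Appendix B.

**Experiments.** The distiller never sees a value. It holds a value $y$ by holding a rooted graph whose root has that value. Suppose we attach a new vertex to vertices that hold the arguments of a star $\omega$. Then the new vertex has value $g(\omega)$, although it may disturb the rest of the graph (Lemma B.2).

An *experiment* is either the function $\mathrm{out}$, or a function
$$y\longmapsto c\big(g(\omega+(y,e))\big)\tag{3}$$
for an earlier experiment $c$. By attaching one vertex for each use of (3), the distiller can evaluate an experiment at any held value with one query.

**Stored data.** The distiller maintains four objects.

- A set $C$ of experiments, initially $\{\mathrm{out}\}$. Write $y\equiv y'$ if all experiments in $C$ agree on $y$ and $y'$.
- A set $S$ of pairwise inequivalent *representatives*, each held by $\Delta$ vertices of a single *library graph* $R$. Initially $R$ consists of $\Delta$ identical isolated vertices, and $S$ contains their value. Write $[y]$ for the representative equivalent to $y$, if there is one.
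- For each $c\in C$, a copy of the learner of Theorem 2.2 with target $\omega\mapsto c(g(\omega))$, on stars with at most $\Delta$ arguments whose values lie in $S$. Let $\widehat g(\omega)$ be the representative that matches all their predictions, or a default representative if none does. Arguments are sorted before encoding, so $\widehat g$ is a multiset function.
- An acyclic digraph $P$ on $S$, initially without arcs. Let $\prec$ be a total order extending $P$.

**The student.** All vertices start unset. The student has one stage for each $r\in S$, in increasing order under $\prec$, and each stage lasts $n$ synchronous rounds. In a round of stage $r$, every unset vertex applies $\widehat g$ to its features and its set neighbors, and is set to $r$ if the result is $r$. The root returns $\mathrm{out}$ of its value, or $0$ if it remains unset.

**Algorithm 2: Revision subroutines**

A call either *passes* or makes one *update*, which ends the current revision. After an update of type 1 or 2, the automaton learners are restarted and all arcs of $P$ are deleted.

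**Check$(\omega)$** applies to a star all of whose argument values have representatives. Let $[\omega]$ be the star obtained by replacing each such value $y$ by $[y]$.

1. Make these replacements one at a time. If one changes the equivalence class of the value of $g$, it gives an experiment of the form (3) separating some $y$ from $[y]$. Add it to $C$. *(Type 1.)*
2. If $g([\omega])$ has no representative, delete single arguments of $[\omega]$ for as long as this preserves its equivalence class. Attach $\Delta$ copies of the resulting star's center to $R$, and add their value to $S$. *(Type 2.)*
3. If $\widehat g([\omega])\not\equiv g([\omega])$, some automaton is wrong on $[\omega]$. Give it this counterexample. *(Type 3.)*
4. Otherwise pass. In this case $g(\omega)\equiv\widehat g([\omega])$.

**Order$(\omega,r,e)$** applies to a star $\omega$ over $S$ with fewer than $\Delta$ arguments, a value $r\in S$ and an edge feature $e$.

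1. Call Check on $\omega$ and on $\omega+(r,e)$. Put $a=\widehat g(\omega)$ and $b=\widehat g(\omega+(r,e))$.
2. Pass if $a=b$, or if $r\prec a$ and $r\preceq b$.
3. Otherwise, add the arc $r\to a$ to $P$ if $r\not\prec a$, and add $r\to b$ if $r\prec a$. Store $(\omega,e)$ with the arc.
4. If $P$ is still acyclic, recompute $\prec$. *(Type 4.)* If it has a cycle or a loop, use Lemma B.4 to find an experiment separating two equivalent values, and add it to $C$. *(Type 1.)*

**Why the library stays small.** Building each representative from separate copies of earlier ones could take exponential space. Sharing those copies is unsafe in general, because information flows back along the new edges. The deletions in Check make it safe. Every surviving argument affects the result, so by (1) it is no larger than the result, and it therefore ignores the new vertex.

### 4.3 Limits of efficient distillation

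Call a distiller *efficient* if it is given $\nu$ as a Boolean circuit, runs in time polynomial in $|\nu|$ and the size parameters, and returns a circuit of size polynomial in the size parameters alone. The parameters are $n,w,d$ and, where applicable, $l$. This includes polynomial-time distillers that use only queries.

**Theorem 4.4.** *If one-way functions exist, no efficient distiller achieves $(\epsilon,\delta)=(1/4,1/3)$ in either of the following settings.*

1. *$F$ is computed by a local-iteration algorithm, $\mathcal D$ is supported on paths, and $\nu$ is correct on all graphs up to any prescribed polynomial size.*
2. *$F$ is computed by a label-setting rule, $\mathcal D$ is supported on $n$-vertex graphs, and $\nu$ is correct on all graphs with at most $n$ vertices.*

The proof is in Appendix C.

## 5 Conclusion and discussion

For label-setting dynamic programs, a source that is correct on polynomially larger graphs can be distilled in polynomial time from its output bit. A source that is correct only up to the test size may resist distillation even when its weights are known. In this setting, size generalization can take the place of a representation hypothesis.

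Our theorems assume exact answers on the constructed graphs, which need not resemble samples from $\mathcal D$. We do not treat adversarial errors on these queries. Two other questions remain open here. One is whether polynomial time is possible for a constant number of successive label-setting passes. The other is the least source size, between $n$ and $2q(n+\Delta q+1)$, at which Theorem 4.3 holds.

## Appendix A. Proofs of Lemma 4.1 and Theorem 4.2

### A.1 Encoding trees

We encode a vertex by listing its child subtrees and then writing its $d$ feature bits. If it has a parent, we then write the $d$ feature bits of the parent edge.

Formally, terms have sorts $L_0,\dots,L_\Delta$ and $V_0,\dots,V_{2d}$. The alphabet has

- a constant of sort $L_0$;
- a binary symbol $L_{i-1}\times V_{2d}\to L_i$ for each $1\le i\le\Delta$;
- a unary symbol $L_i\to V_0$ for each $0\le i\le\Delta$;
- two unary symbols $V_{k-1}\to V_k$, one for each bit, for each $1\le k\le2d$.

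A term of sort $V_d$ encodes a rooted tree. Let $f$ equal $F$ on these terms and $0$ on all others.

### A.2 Proof of Lemma 4.1

Put $K=w^{l+1}$, and call an element of $Q^{l+1}$ a *history*. For histories $\eta,\eta'$, let $m(\eta,\eta',e)\in M^l$ be the sequence of messages sent across an edge with feature $e$ when the sender has history $\eta$ and the receiver has history $\eta'$. For $a\in M^l$, let $T(\eta,a,x)\in\{0,1\}$ indicate that a vertex with feature $x$ and incoming aggregates $a$ follows the history $\eta$.

There are at most $K$ histories and at most $K$ aggregate sequences. By running decision trees in succession, we see that $m(\eta,\eta',\cdot)$ and $T(\eta,a,\cdot)$ are decision trees with at most $K$ leaves.

By induction on time, exactly one assignment of histories passes every vertex's test. Hence, over $\mathbb F_2$,
$$F=\sum_{(\eta_u)_u}\mathrm{out}(\eta_{\mathrm{root},l})\prod_u T\Big(\eta_u,\bigoplus_{u'\in\mathcal N(u)}m(\eta_{u'},\eta_u,e_{uu'}),\ x_u\Big).\tag{4}$$

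A Hankel entry vanishes unless the term has the sort that the context expects. The matrix is therefore block diagonal, with $\Delta+2d+2$ blocks. In a given block, the term is a partial or complete encoding of a vertex $v$. Group the summands of (4) according to the following data.

- *Sort $L_i$:* the history of $v$, and the aggregate sequence it receives from the children in the term.
- *Sort $V_k$ with $k\le d$:* the history of $v$, the aggregate sequence from its children, the message sequence from its parent (the identity if it has none), and the leaf that $x_v$ reaches in the resulting test tree.
- *Sort $V_k$ with $k>d$:* the histories of $v$ and its parent, and the leaves reached by the edge feature in the two message trees of that edge.

Each case has at most $K^4$ groups. Reaching a given leaf is a conjunction of literals, so its indicator is a function of the bits in the term times a function of the bits in the context. Once the listed data are fixed, every other factor and every remaining history belongs to only one side. The sum over a group is thus a function of the term times a function of the context. Each block has rank at most $K^4$. ∎

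### A.3 Proof of Theorem 4.2

**Unrolling.** Let $U_l(G,v)$ be the tree of non-backtracking walks of length at most $l$ from $v$, with features inherited from $G$. If a walk has length less than $l$, its neighbors in this tree correspond bijectively to the neighbors of its endpoint. By induction on $t$, a walk of length $j$ has the same state as its endpoint at every time $t\le l-j$. Therefore
$$F(G,v)=F(U_l(G,v)).\tag{5}$$

For a tree, $U_l$ is truncation at depth $l$. With at most $\Delta$ children per vertex, the truncation has at most $2\Delta^l$ vertices. So one query to $\nu$ evaluates $f$ on any term, or $F$ on any member of $\mathcal G_{n,\Delta}$. We run the learner of Theorem 2.2 on $f$.

**From an automaton to a student.** Given a hypothesis automaton, define vectors $\mu^t_{u\to v}$ on directed edges. Let $\mu^0_{u\to v}$ be the vector of the term with no children and bits $(x_u,e_{uv})$. For $t\ge1$, sort the vectors
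$$\mu^{t-1}_{u'\to u},\qquad u'\in\mathcal N(u)\setminus\{v\},$$
lexicographically. Combine them using the list symbols, and then apply the symbols that write $(x_u,e_{uv})$. This gives $\mu^t_{u\to v}$. At the root $v$, combine all vectors $\mu^{l-1}_{u\to v}$ in the same way, write $x_v$, and apply the final functional.

Sorting makes this computation equivariant. It can also be written as an ordinary $l$-layer network with states on vertices. Each vertex stores its feature and the multisets of vectors it has received. From the states of its two endpoints, an edge recomputes the vectors sent along it in both directions, by induction on $t$. At each step it removes one copy of the reverse vector from the sender's multiset.

**Counterexamples.** The student's output is the automaton's value on an encoding of $U_l(G,v)$. If the student errs, then by (5) this encoding is a counterexample of size $O(d\Delta^l)$. Lemma 4.1 and Theorem 2.2 bound the number of revisions, their cost and the student's size. Lemma 2.1 completes the proof. ∎

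## Appendix B. Proof of Theorem 4.3

### B.1 Properties of label-setting rules

For an assignment $z$ of values to vertices and a vertex set $B$, write
$$\omega_u(z,B)=\big(x_u,\ \{\!\{(z_{u'},e_{uu'}):u'\in\mathcal N(u)\cap B\}\!\}\big).$$
Call $z$ *grounded* if the vertices can be ordered so that $z$ is nondecreasing and $z_u=g(\omega_u(z,B_u))$ for every $u$, where $B_u$ is the set of vertices before $u$.

By (1), adding an argument whose value is at least the current result does not change the result. A grounded assignment therefore satisfies
$$g(\omega_u(z,B))=z_u\qquad\text{for every }B\supseteq B_u.\tag{6}$$

**Lemma B.1.** *Every graph has exactly one grounded assignment, and every run of Algorithm 1 produces it in nondecreasing order of value.*

*Proof.* When the algorithm sets a vertex to $k$, all tentative values are at least $k$. By (1), those that change remain at least $k$. The run therefore sets values in nondecreasing order, and its assignment is grounded.

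Suppose that $z\ne z'$ are grounded. Let $k$ be the least value whose preimages under $z$ and $z'$ differ. By symmetry, assume that some $u$ has $z_u=k\ne z'_u$, and take the first such $u$ in the order for $z$. The two assignments agree on the set $B_u$ of earlier vertices in that order. Outside $B_u$, both are at least $k$. Hence $g(\omega_u(z',V))=k$, where $V$ is the vertex set. By (6) for $z'$, this equals $z'_u$, a contradiction. ∎

**Lemma B.2 (Attaching a vertex).** *Let $H$ have grounded assignment $z$. Attach a new vertex $v$ to any set of vertices of $H$, and let $\omega$ be its star, formed with the old values $z$.*

1. *In the new graph, $v$ has value $g(\omega)$.*
2. *If every argument of $\omega$ has value at most $g(\omega)$, then all old vertices keep their values.*

*Proof.* Run Algorithm 1 on the new graph. Until $v$ is set, this is also a run on $H$. Suppose $v$ is set to $k$. At that moment all unset vertices have tentative values at least $k$, so continuing the run on $H$ alone gives them values at least $k$. Thus $\omega$ consists of the arguments that $v$ used, together with arguments of value at least $k$. By (1), $g(\omega)=k$.

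For the second claim, insert $v$ into the order for $z$ immediately after the vertices of value at most $k$. All its neighbors precede it, so the extended assignment is grounded. ∎

In a disjoint union, every vertex keeps its value. Repeated use of the first claim therefore shows that the graphs built for experiments compute the functions (3).

### B.2 Updates

**The library.** In a type 2 update, let $\omega'$ be the star left after the deletions. Deleting any further argument changes its equivalence class, and hence its value. By (1), every argument of $\omega'$ has value at most $g(\omega')$.

Realize the $i$-th argument by the $i$-th library vertex holding that value. These vertices are distinct, so the graph stays simple. Lemma B.2, applied $\Delta$ times, shows that the new vertices have value $g(\omega')$ and that no old value changes. The new value is inequivalent to every member of $S$. Adding experiments only refines $\equiv$, so $S$ stays pairwise inequivalent. Consequently
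$$|S|\le q,\qquad |V(R)|\le\Delta q .$$

**The automaton learners.** Encode a star over $S$ as $\Delta$ slots followed by its vertex feature. Each slot contains a name from $S$ or a blank, followed by $d$ bits. Blank slots are ignored. The encoding has length $\Lambda=\Delta(d+1)+d$, and we extend each target function by zero to all other strings.

**Lemma B.3.** *For every $c:Z\to\{0,1\}$, the function $\omega\mapsto c(g(\omega))$ has Hankel rank at most $\rho=2(\Lambda+1)w^4$.*

*Proof.* By (2),
$$c(g(x,A))=\sum_{z\in Z}c(z)\,\mathrm{test}_z\Big(\bigoplus_{(y,e)\in A}\mathrm{msg}_z(y,e),\ x\Big).$$
Cut the string at a fixed position. Expand this sum according to $z$, the aggregate of the completed slots, the name in the current slot, and the leaf reached in the decision tree whose input is being read. Omit the last two items where they do not apply.

There are at most $w\cdot w\cdot(w+1)\cdot w\le2w^4$ choices. Since leaf indicators are conjunctions, each choice contributes a function of the prefix times a function of the suffix. The Hankel matrix has one block for each of the $\Lambda+1$ cut positions. ∎

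**The order.** Two equivalent values may have different positions in the true order. This can make the recorded constraints cyclic, and the next lemma turns such a cycle into a new experiment.

**Lemma B.4.** *If $P$ contains a directed cycle or a loop, then an experiment separating two equivalent values can be found in at most $q$ steps. Each step attaches one vertex and one copy of $R$.*

*Proof.* Consider an arc $r\to r'$ with stored data $(\omega,e)$. The calls to Check that preceded it established
$$g(\omega)\equiv a,\qquad g(\omega+(r,e))\equiv b,\qquad a\not\equiv b .$$
Either $r'=a$, or $r'=b\ne r$. These facts still hold, because $P$ is cleared whenever $\equiv$ changes.

Suppose we hold a value $y\equiv r$. Evaluate the stored experiments at $g(\omega+(y,e))$. If this value is not equivalent to $b$, then one of them, extended as in (3), separates $y$ from $r$, and we stop.

Otherwise $g(\omega+(y,e))\ne g(\omega)$, so (1) gives
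$$y<g(\omega),\qquad y\le g(\omega+(y,e)).$$
If $r'=a$, take $y'=g(\omega)$. If $r'=b\ne r$, take $y'=g(\omega+(y,e))$, which differs from $y$ because the two are inequivalent. In both cases we now hold a value $y'\equiv r'$ with $y'>y$.

Start from a representative on the cycle and keep following its arcs. If we did not stop within $q$ steps, we would have $q+1$ strictly increasing values in $Z$. ∎

### B.3 Every counterexample causes an update

**Lemma B.5.** *If the student errs on $(G,v)\in\mathcal G_{n,\Delta}$, then polynomially many calls to Check and Order produce an update.*

*Proof.* Let $V$ be the vertex set of $G$ and $z$ its grounded assignment. The rooted graph $(G,u)$ holds $z_u$, so the distiller can run its experiments on every $z_u$. We describe the calls, assume that all of them pass, and derive a contradiction.

We use the following consequence of (6) twice. For every nonempty $Y\subseteq V$, the first vertex $u$ of $Y$ in the true order satisfies
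$$g(\omega_u(z,V\setminus Y))=z_u.\tag{7}$$
The distiller does not know this vertex, so it tries every $u\in Y$.

*Every true value has a representative.* Otherwise let $Y$ be the set of vertices whose values have none. Call Check on $\omega_u(z,V\setminus Y)$ for every $u\in Y$. A passing call shows that the value of its star has a representative. This contradicts (7).

Put $\bar z_u=[z_u]$. The distiller can compute this assignment. Call Check on $\omega_u(z,V)$ for every $u$. By (6), passing gives
$$\widehat g(\omega_u(\bar z,V))=\bar z_u\qquad(u\in V).\tag{8}$$

Call stage $r$ of the student *correct* if, at its end, the set vertices are exactly those with $\bar z_u\preceq r$, and each has value $\bar z_u$. If all stages were correct, the student would return $\mathrm{out}(\bar z_v)$. This equals $\mathrm{out}(z_v)$, since $\mathrm{out}\in C$. So there is a first incorrect stage $r$, which the distiller finds by simulation.

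*Case 1: stage $r$ sets a vertex $u$ with $\bar z_u\ne r$.* Choose such a vertex in the earliest round, and let $B$ be the set of vertices set before that round. The student's values agree with $\bar z$ on $B$, so
$$\widehat g(\omega_u(\bar z,B))=r .$$
Every vertex outside $B$ has $\bar z$-value at least $r$ under $\prec$. Add the remaining neighbors of $u$ one at a time, calling Order for each addition. A passing call allows the result to change only if the added value is strictly below the current result. The result therefore stays $r$. By (8), $\bar z_u=r$, a contradiction.

*Case 2: stage $r$ sets no vertex wrongly, but omits some vertex.* Let $B$ be the set of vertices set by the end of the stage, and put
$$Y=\{u:\bar z_u=r\}\setminus B\ne\varnothing .$$
The stage ran for $n$ rounds and left a vertex unset. Some round therefore changed nothing, and neither did any later round. Hence
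$$\widehat g(\omega_u(\bar z,B))\ne r\qquad(u\in Y).\tag{9}$$

Call Check on $\omega_u(z,V\setminus Y)$ for every $u\in Y$. By (7), we find a vertex $u\in Y$ with
$$\widehat g(\omega_u(\bar z,V\setminus Y))=r .$$
Every vertex outside $B\cup Y$ has $\bar z$-value strictly above $r$ under $\prec$. Remove these neighbors of $u$ one at a time, calling Order on the smaller star and the removed argument. A passing call allows a change only if the removed value is at most the result before removal. The result therefore stays $r$, contradicting (9). ∎

### B.4 Complexity

**Revisions.** A type 1 update strictly refines a partition of $Z$, so there are at most $q-1$ of them, and $|C|\le q$. There are at most $q-1$ updates of type 2. These updates divide the execution into fewer than $2q$ periods.

Within a period, Lemma B.3 and Theorem 2.2 allow at most $q(\rho+1)$ updates of type 3. Every type 4 update adds an arc violated by the current order, which is therefore a new arc. So there are at most $q^2$ of these. The total number of revisions is at most
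$$2q\big(q(\rho+1)+q^2+1\big)=O(\Delta d\,w^6).$$

**Query size.** Put $n'=n+\Delta q+1$. Each use of (3) adds one vertex, at most one sample graph and one copy of $R$, hence at most $n'$ vertices. Every experiment uses (3) at most $q-1$ times.

Experiments are applied to vertices of a sample graph or of $R$, to stars over those two graphs, and to the graphs built in Lemma B.4. All of these have at most $(q+1)n'$ vertices. Every query thus has at most $2qn'=N$ vertices and is answered correctly.

**The student.** Its states are the members of $S$ and "unset", and it runs for $|S|n\le qn$ rounds. Its rule consists of at most $q$ automata of dimension at most $\rho$, the experimental outcomes of the representatives, and the order $\prec$. It does not need the library or the source.

Every revision takes polynomial time, including the work of the automaton learners. Lemma 2.1 completes the proof. ∎

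## Appendix C. Proof of Theorem 4.4

One-way functions imply a pseudorandom function family $f_k:\{0,1\}^\kappa\to\{0,1\}$ (Goldreich et al., 1986; Håstad et al., 1999). Fix a circuit for it with fan-in at most two and $n=\mathrm{poly}(\kappa)$ nodes. Number the nodes topologically, with output node $n$. We may assume that every node has a path to the output. The wiring is independent of the key $k$, whose bits are constant nodes.

Leave $\lambda=O(\log\kappa)$ input bits free, with $\lambda$ chosen below, and turn the others into constant zeros. This does not change $n$. Write $f_k(y)$ for the resulting function of $y\in\{0,1\}^\lambda$.

A vertex feature consists of an index in $[n]$, read modulo $n$, and one input bit. Thus $d=\lceil\log_2n\rceil+1$, and every function of a feature has a decision tree with $O(n)$ leaves. Edge features are ignored.

For each part we construct targets $F_k$ with two properties.

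- **(a)** There are efficiently constructible rooted graphs $G_y$, independent of $k$, with $F_k(G_y)=f_k(y)$.
- **(b)** On every graph where the source must be correct, a polynomial-time procedure that does not know $k$ either determines that $F_k=0$ or finds a string $y$ with $F_k=f_k(y)$.

**Construction for part 1.** A state contains an index, a clock, an alarm bit and a constant number of working bits. The key is built into $\mathrm{init}$.

In the first round, a vertex of index $i$ raises an alarm unless its neighbors have exactly the indices in $\{i-1,i+1\}\cap[n]$, each once. Alarms persist and spread across one edge per round.

The vertices then simulate the circuit on the path $1,\dots,n$. Wires are processed in order of their destination gates. Each wire has a window of $n$ rounds, during which its bit is loaded, carried along the path and stored at its destination. A total of $l=2n^2+n$ rounds suffices. The aggregator needs only a constant number of counters that saturate at two, so $w=O(n^3)$.

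The root outputs $1$ exactly when it has index $n$, has no alarm, and has computed the bit $1$. If it has index $n$ and no alarm, then every vertex within distance $n-1$ passed the first test. Its component is then exactly the path $1,\dots,n$, and the output is $f_k(y)$ for the input bits written there. This gives (a) and (b).

**Construction for part 2.** Let $Z=[n]\times\{0,1,*\}$, ordered by index first. A vertex of index $i$ takes a value $(i,\beta)$. For an input or constant node, $\beta$ is the corresponding bit. For a gate, the vertex checks that each predecessor index occurs in exactly one argument, and that these arguments do not carry $*$. If so, $\beta$ is the gate's output. Otherwise $\beta=*$. Only $(n,1)$ has output $1$.

The rule reads only arguments of smaller index, so it satisfies (1). For each proposed value, six counters saturating at two suffice in (2). Hence $w=O(n)$. Let $G_y$ be the undirected wiring graph with input $y$, rooted at node $n$. This gives (a).

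Suppose a root has value $(n,0)$ or $(n,1)$. By (6) and backward induction through the circuit, every index occurs at some vertex whose value does not carry $*$. If the graph has at most $n$ vertices, every index then occurs exactly once and every wire is present. Conversely, on any such graph rooted at index $n$, the output is $f_k(y)$. This gives (b).

**The reduction.** We use the standard incompressibility argument for pseudorandom truth tables, as in Kabanets and Cai (2000). All size parameters above are bounded by a polynomial in $\kappa$ that does not depend on $\lambda$. An efficient distiller would therefore return a circuit with at most $p(\kappa)$ description bits, for a fixed polynomial $p\ge\kappa$. Choose the least $\lambda$ with $2^\lambda\ge100\,p(\kappa)$.

Given an oracle that is either pseudorandom or uniformly random, query it at all $2^\lambda$ inputs. Combine this table with the procedure in (b) to build a source circuit of polynomial size. Run the distiller, within its polynomial time bound, on the uniform distribution over the graphs $G_y$. Accept if it returns a circuit of at most $p(\kappa)$ bits that agrees with at least three quarters of the table.

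For a pseudorandom oracle the source is correct, so we accept with probability at least $2/3$. For a random oracle, Hoeffding's inequality and a union bound show that such a circuit exists with probability at most
$$2^{p(\kappa)+1}\exp(-2^\lambda/8)=o(1).$$
This contradicts pseudorandomness. ∎
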